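# What Nested Graph Neural Networks Lose When They Forget the Root

Claude

*Autonomous unpublished manuscript*

## Abstract

A nested graph neural network (NGNN) runs a base GNN on the $h$-hop subgraph around each node and pools the outputs. Unless extra features are supplied, the pooled output does not record which node was the root. We ask what this omission costs, and the answer has two sides. No information is lost: in every finite graph, the multiset of unrooted $h$-hop subgraphs determines the multiset of rooted ones. However, the information is very hard to extract. For every $h\ge2$, an NGNN whose base GNN is bounded by any level of the Weisfeiler-Lehman (WL) hierarchy cannot count any connected pattern other than a single node. It cannot even approximate the number of edges within a constant factor. With sum pooling, a base that counts edges exactly must compute a #P-hard function. We also show that the heights at which NGNN confuses a pair of graphs can form any finite set, and that high-order NGNNs form a strict hierarchy. On subgraphs with at most $c$ nodes, counting edges takes WL dimension $\Theta(c)$, or $\Theta(c)$ levels of nesting.

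## 1 Introduction

Message passing GNNs are bounded in power by the 1-WL test [2, 3]. A popular way around this bound is to run them on subgraphs. The NGNN of Zhang and Li [1] extracts the height-$h$ rooted subgraph of each node, summarizes it by a base GNN and a subgraph pooling layer, and pools these summaries over the graph. Its distinctive feature is that the root need not be marked. Zhang and Li prove that subgraph pooling alone separates almost all pairs of regular graphs of small degree $r\ge3$.

It is natural to expect that nesting also keeps the local information that the base GNN already had, since a rooted subgraph contains the rooted subtree of the same height. But the base GNN never receives a *rooted* subgraph. It receives a plain graph, in which many nodes may lie within $h$ hops of all the others. Any of them could have been the root, and they may have different degrees. This leads to our question: **what can still be computed once the roots are forgotten?** It is not even clear that the number of edges survives.

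We answer the question in three steps. Firstly, if the base GNN identifies each subgraph up to isomorphism, everything survives. A single subgraph need not reveal its root, but the collection of subgraphs determines the collection of rooted subgraphs. Secondly, if the base GNN is bounded by $k$-WL for any $k$, then at heights $h\ge2$ no connected subgraph count survives except the number of nodes. Thus nesting makes even a high-order GNN fail on pairs that one round of 1-WL separates. Thirdly, the obstacle goes beyond the WL hierarchy. There is exactly one base function whose sum over the subgraphs is the number of edges, and it is #P-hard.

The same method describes the effect of the subgraph height. It also settles the representation power question that [1, Appendix B] raises for high-order NGNNs.

## 2 Preliminaries

### 2.1 Notation and problem definition

Graphs are finite and simple, and have no features unless we say so. We write $|G|$ and $e(G)$ for the numbers of nodes and edges. The *ball* $G_v^h$ is the subgraph induced by the nodes within $h$ hops of $v$, and $(G_v^h,v)$ is the *rooted ball*. Given $h$, a *center* of a graph is a node within $h$ hops of all its nodes. Let $\mathcal B_h$ be the set of graphs that have a center, up to isomorphism. Every ball belongs to $\mathcal B_h$.

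We study the model of [1, Eqs. 3–5], which computes
$$\boldsymbol h_G=R\big(\{\!\{\phi(G_v^h): v\in G\}\!\}\big).$$
Here the invariant function $\phi$ is the base GNN together with its subgraph pooling, and $R$ is any function of multisets.

Following [4], a model *counts* a graph parameter $p$ if it can separate any two graphs with different values of $p$. Let $\mathrm{sub}(F,G)$ be the number of subgraphs of $G$ isomorphic to $F$. A *motif count* is a finite rational combination
$$p=\sum_F\alpha_F\,\mathrm{sub}(F,\cdot)$$
over connected graphs $F$. It is *nontrivial* if $\alpha_F\neq0$ for some $F$ with an edge. The subgraph, induced subgraph and homomorphism counts of a connected pattern with an edge are all nontrivial motif counts [5].

### 2.2 Weisfeiler-Lehman test

We index the hierarchy as in [1], so 2-WL has the same power as 1-WL, and we always take $k\ge2$. Write $X\equiv_kX'$ if $k$-WL does not separate $X$ and $X'$.

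This holds if and only if Duplicator wins the *bijective $k$-pebble game* [6, 7, 8]. In each round, Spoiler picks up one of $k$ pebble pairs, Duplicator names a bijection $V(X)\to V(X')$, and Spoiler puts the pair on a node and its image. Duplicator wins if she can always move so that the pebbles define a partial isomorphism.

**Definition 1 (Nested $k$-WL).** We write $G\approx_{h,k}H$ if some bijection $\pi:V(G)\to V(H)$ satisfies $G_v^h\equiv_kH_{\pi(v)}^h$ for all $v$.

If $G\approx_{h,k}H$, then no height-$h$ NGNN with a base bounded by $k$-WL separates $G$ and $H$, whatever its depth, width and pooling functions.

## 3 Nesting without roots

### 3.1 A limitation of subgraph pooling

We begin with an example at height 2 that can be checked by hand.

| Graph | Nodes | Edges | Its balls |
|---|---|---|---|
| Dumbbell (two triangles joined by an edge) | 6 | 7 | 2 Dumbbell + 4 Paw |
| Ladder (the $2\times3$ grid) | 6 | 7 | 2 Ladder + 4 Banner |
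| Banner ($C_4$ with a pendant node) | 5 | 5 | 3 Banner + Claw + $C_4$ |
| Paw (a triangle with a pendant node) | 4 | 4 | 4 Paw |
| Claw ($K_{1,3}$) | 4 | 3 | 4 Claw |
| $C_4$ | 4 | 4 | 4 $C_4$ |

Consider the disjoint unions
$$G_1=3\,\text{Dumbbell}+4\,\text{Banner},\qquad G_2=3\,\text{Ladder}+3\,\text{Paw}+\text{Claw}+C_4 .$$
Each has 38 balls, including 12 Banners, 12 Paws, 4 Claws and 4 copies of $C_4$. The remaining six are Dumbbells in $G_1$ and Ladders in $G_2$, and 1-WL confuses these two graphs. So no height-2 NGNN with a message passing base separates $G_1$ from $G_2$. Yet $G_1$ has 41 edges and $G_2$ has 40.

### 3.2 The roots are determined

One may suspect that a better example would defeat every base GNN. Our first theorem rules this out.

**Theorem 1.** *Let $h\ge1$.*

1. *Two graphs have the same multiset of balls if and only if they have the same multiset of rooted balls.*
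2. *For every invariant real function $g$ of rooted balls, there is exactly one function $g^\flat$ on $\mathcal B_h$ such that, for all $G$,*
$$\sum_{v\in G}g^\flat(G_v^h)=\sum_{v\in G}g(G_v^h,v).$$

The proof is in Appendix A. Call a base *complete* if it separates all non-isomorphic graphs. By Theorem 1, marking the root adds nothing to an NGNN with a complete base. Such an NGNN dominates $h$ rounds of 1-WL, and its power is monotone in $h$. It also counts every pattern $F\in\mathcal B_h$: fix a center $u$ of $F$, and let $g$ count the injective homomorphisms that send $u$ to the root.

### 3.3 The counting power of NGNN

For a base in the WL hierarchy, all of these conclusions fail. This is our main theorem.

**Theorem 2.** *Let $k\ge2$.*

1. *For every $h\ge2$ and every nontrivial motif count $p$, there are graphs $G\approx_{h,k}H$ with $p(G)\ne p(H)$. Their components have $O(hk)$ nodes, where the constant depends only on $p$.*
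2. *For every connected $F$ with an edge, every $K\ge2$ and every $\lambda>0$, there are connected graphs $G,H$ such that $G\approx_{h,k}H$ for all $2\le h\le K$, and*
$$\mathrm{sub}(F,G)>\lambda\,\mathrm{sub}(F,H).$$

The proof is in Appendix B. We note three consequences.

Firstly, the theorem is a full classification. At any height $h\ge2$, the only motif counts available to nested $k$-WL are the multiples of $|G|$. In comparison, $k$-WL without nesting counts every pattern on at most $k$ nodes [4].

Secondly, the size bound is optimal for fixed $h$. On graphs whose balls have at most $c$ nodes, $c$-WL is a complete base. So the dimension needed to count a fixed pattern in $\mathcal B_h$ with an edge is $\Theta(c)$. Up to a constant factor, counting edges needs the dimension that identifies the balls outright.

Thirdly, the condition $h\ge2$ is necessary, because $2e(G)=\sum_v(|G_v^1|-1)$.

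Theorem 1 supplies a base function that counts edges under sum pooling. The next theorem shows that no efficient architecture computes it unless $\mathrm{FP}=\#\mathrm P$ (in the sense that every #P function is computable in polynomial time).

**Theorem 3.** *Let $h\ge2$ and let $p$ be a nontrivial motif count. If an invariant function $f$ satisfies $\sum_{v}f(G_v^h)=p(G)$ for all $G$, then computing $f$ is #P-hard under polynomial-time Turing reductions.*

The proof is in Appendix C.

### 3.4 Discussion

**Comparison with 1-WL.** Zhang and Li state that every pair separated by 1-WL is separated by some NGNN. This is true, as one sees by taking $h$ to be at least the diameter of every component. Their explanation compares subtrees and subgraphs of the *same* height. For $h\ge2$, that comparison is valid for a complete base by Theorem 1, and invalid for every WL base by Theorem 2. Their theorem on regular graphs is unaffected.

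**Subgraph height.** With a WL base, any finite set of heights can be exactly the set that fails.

**Theorem 4.** *For every $k\ge2$ and every finite set $S$ of positive integers, there are graphs $G,H$ such that $G\approx_{h,k}H$ if and only if $h\in S$. At each height outside $S$, the node and edge counts of the balls already separate them.*

The proof is in Appendix D.

**High-order NGNN.** An order-1 NGNN is an ordinary NGNN, and an order-$(d+1)$ NGNN uses an order-$d$ NGNN as its base [1, Appendix B]. We take height $h$ and injective pooling at each level, with $k$-WL as the innermost base.

**Theorem 5.** *Fix $h,k\ge2$. For every $d\ge1$, order $d+1$ is strictly more powerful than order $d$. No fixed order counts a nontrivial motif count. On graphs whose balls have at most $c$ nodes, the least order that counts edges is $\Theta(c)$.*

The proof is in Appendix E.

**A remedy.** The hardness in Theorem 3 disappears if each node carries its degree in $G$ as a feature. A node $u$ of a ball $B$ satisfies $V(G_u^h)=V(B)$ exactly when $u$ is a center of $B$ and every node within $h-1$ hops of $u$ in $B$ has its full degree in $B$. These nodes can be found by breadth-first search. They form one class of the equivalence relation "having the same ball". Hence averaging $g(B,u)$ over them gives a base function whose sum is $\sum_v g(G_v^h,v)$.

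**Scope.** Our negative results concern the unmarked model with graph pooling as the outer GNN, which is the model analyzed in [1]. Distance encoding and center pooling both retain the root and escape these results. This gives a further reason to use distance encoding by default, as the real-world experiments of [1] do. A message passing outer GNN counts edges by itself, and we leave open what else it can count.

## 4 Related work

NGNN belongs to a family of subgraph GNNs that includes ESAN [9] and GNN-AK [10]. Frasca et al. [11] and Qian et al. [12] bound node-based models with message passing bases by 3-WL. Zhang et al. [13] show that node marking is at least as strong as unmarked ball extraction, and then classify the marked models. The counting power of marked models is studied in [14, 15]. Upper bounds by WL tests or by marked models cannot exhibit a failure to count edges. Theorem 2 does, and it holds for every WL base. Without nesting, every pattern is counted in a finite WL dimension, which Neuen [16] determines exactly.

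Stronger bases have been considered by Papp and Wattenhofer [17], who use isomorphism types of neighborhoods as input to message passing, and by Roy et al. [18], who run $k$-WL on each ball and read the color of the root. The closest work to Theorems 4 and 5 is that of Soeteman and ten Cate [19]. They mark the root at every level, and prove strict hierarchies in the radius and, for radius at least 3, in the nesting depth. We show that without marks the first hierarchy breaks down, while the second holds from radius 2.

In shotgun assembly [20, 21], a graph is to be rebuilt from its rooted balls. Gaudio and Mossel [22] show how to locate unmarked roots with high probability in certain Erdős–Rényi graphs. Theorem 1 shows that, for reconstruction up to isomorphism, roots are unnecessary for every graph and every radius. Its proof is in the tradition of Kelly's lemma [23]. Passing between subgraph counts and rooted ball statistics is a known technique [24, 25]. Our additional step eliminates the unknown subgraph counts by summing over all possible roots.

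Lemma 2 below is not new in method. It uses the construction of Cai, Fürer and Immerman [6], in a form close to [26]. Edges record inconsistent assignments as in [27], and the game strategy follows [28].

## 5 Conclusions

Forgetting the roots preserves all the information in the rooted subgraphs, but leaves it in a form that standard base GNNs cannot use. At every height above one, no WL base recovers a nontrivial motif count, and exact recovery by sum pooling is #P-hard. Nesting alone therefore does not preserve the power of a base GNN.

## Appendix A. Proof of Theorem 1

We recover the rooted balls from the largest to the smallest. We then view ball extraction as a linear map and invert it.

**Part 1.** Rooted balls clearly determine unrooted ones. Conversely, let $G$ and $H$ have the same multiset of balls. For $B\in\mathcal B_h$ and a center $u$ of $B$, let $N_G(B,u)$ count the pairs $(v,\sigma)$ where $\sigma:B\to G_v^h$ is an isomorphism with $\sigma(u)=v$. This is $|\mathrm{Aut}(B,u)|$ times the multiplicity of the rooted ball $(B,u)$ in $G$. The root of a ball is one of its centers, so
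$$\sum_{u\text{ center of }B}N_G(B,u)=|\mathrm{Aut}(B)|\cdot\#\{v:G_v^h\cong B\}.\tag{1}$$

We prove $N_G(B,u)=N_H(B,u)$ by downward induction on $|B|$. Both sides vanish when $|B|>|G|=|H|$.

Let $\mathrm{emb}(B,G)$ count the isomorphisms from $B$ onto induced subgraphs of $G$. Fix a center $u$. An embedding that sends $u$ to $v$ has its image inside $G_v^h$. Either the image is the whole ball, or the ball has more than $|B|$ nodes. Thus
$$\mathrm{emb}(B,G)=N_G(B,u)+M_G(B,u),$$
where $M_G(B,u)$ is determined by the rooted balls of $G$ with more than $|B|$ nodes. By induction $M_G(B,u)=M_H(B,u)$, and hence
$$N_G(B,u)-N_H(B,u)=\mathrm{emb}(B,G)-\mathrm{emb}(B,H).$$
The right side does not depend on $u$. By (1), the left side sums to zero over the centers of $B$. It is therefore zero for every center. ∎

Let $\mathcal R$ be the rational vector space with the isomorphism classes of connected graphs as a basis. We identify a graph with the sum of its components. Every element of $\mathcal R$ has a positive multiple of the form $G-H$. Parameters that are additive over components, such as motif counts, extend linearly to $\mathcal R$. So does the map
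$$T_hG=\sum_{v\in G}G_v^h .$$

**Lemma 1.** *The restriction of $T_h$ to the span of $\mathcal B_h$ has an inverse $T_h^{-1}$. For $B\in\mathcal B_h$, the element $T_h^{-1}B$ involves only graphs with at most $|B|$ nodes.*

*Proof.* If $B$ has $z\ge1$ centers, then $T_hB$ is $zB$ plus a sum of smaller graphs in $\mathcal B_h$. So $T_h$ is triangular with nonzero diagonal. ∎

**Part 2.** Let $p(G)=\sum_vg(G_v^h,v)$. By Part 1, $p$ vanishes on $\ker T_h$. Put $g^\flat=p\circ T_h^{-1}$. Since $G-T_h^{-1}T_hG\in\ker T_h$, we get $g^\flat(T_hG)=p(G)$ for every $G$. Uniqueness follows from Lemma 1. ∎

## Appendix B. Proof of Theorem 2

The outline is as follows. By Lemma 1, any exchange of one ball for another is realized, up to a multiple, by a pair of graphs. So it suffices to find two $k$-WL-equivalent balls on which $p\circ T_h^{-1}$ differs. We build a family of balls on which this function can be computed, and where it counts independent sets of a bipartite graph. Strong products then amplify the gap.

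Let $i_s(Y)$ be the number of independent sets of size $s$ in $Y$.

**Lemma 2.** *There are bipartite graphs $Y_0,Y_1$ with $O(k)$ nodes such that (a) Duplicator wins the $k$-pebble game using bijections that preserve the two sides, and (b) $i_s(Y_0)\neq i_s(Y_1)$ for exactly one $s$.*

*Proof.* Cubic expanders have treewidth linear in their size [29]. Subdividing every edge of one gives a connected bipartite graph $D$ with maximum degree 3, treewidth at least $k$, and $m=O(k)$ nodes. Fix $x_0\in D$.

Let $\widehat Y$ have the nodes $(x,a)$, where $x\in D$ and $a$ assigns a bit to each edge at $x$. Join $(x,a)$ to $(y,b)$ if $xy\in E(D)$ and $a_{xy}\ne b_{xy}$. The graph $Y_0$ is induced by the nodes whose bit sum is even. The graph $Y_1$ is induced by those whose bit sum is odd if $x=x_0$ and even otherwise. Both inherit the bipartition of $D$. The nodes with first coordinate $x$ form the *fiber* over $x$.

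For a walk $P$ in $D$, let $\tau_P$ flip the bits of all edges that $P$ uses an odd number of times. This is an automorphism of $\widehat Y$. If $P$ runs from $x_0$ to $\rho$, then for every $x\neq\rho$ it maps the fiber of $Y_0$ over $x$ onto that of $Y_1$.

(a) On a graph of treewidth at least $k$, a robber can evade $k$ cops forever [30]. In that game, one cop is lifted and announces a destination $x$. The robber then runs along a path $R_x$ that avoids the other cops and does not end at $x$.

Duplicator treats the pebbled fibers as cops. She keeps the robber's walk $P$ from $x_0$ so far, and maintains that all pebble pairs agree with $\tau_P$. When a pair is lifted, she maps the fiber over each $x$ by $\tau_{PR_x}$. This defines a bijection. Since $R_x$ avoids the other cops, $\tau_{PR_x}$ agrees with $\tau_P$ on their fibers. So the invariant persists, and it implies that the pebbles define a partial isomorphism.

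(b) Group the independent sets by the set of fibers they meet. If that set omits a fiber $\rho$, then $\tau_P$, for a path $P$ from $x_0$ to $\rho$, matches the two groups and preserves sizes.

Now suppose an independent set meets every fiber. For each edge $xy$, all its members over $x$ and $y$ assign the same bit to $xy$. So it has one member per fiber, and these members come from a single assignment of bits to $E(D)$. Their bit sums have an even total. There is thus no such set in $Y_1$, while the zero assignment gives one in $Y_0$. The counts differ exactly at $s=m$. ∎

**The balls.** Fix $h\ge2$. Let $Y$ be a bipartite graph with sides $A,A'$, and let $Z$ be any graph. We build $\Gamma(Y,Z)$ as follows.

- Let $I=A\sqcup\{\alpha,\beta\}$. For $1\le j\le h-1$, *layer* $j$ is a clique on $I\times\{j\}$. Join $(i,j)$ to $(i,j+1)$ for $j<h-1$.
- Add a copy of $Z$, and join all its nodes to all of layer 1.
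- Add each $a\in A$ as a node, joined to $(a,1)$ and $(\alpha,1)$.
- Add each $b\in A'$ as a node, joined to $(\beta,h-1)$ and to every $(a,h-1)$ with $a\in A$ and $ab\notin E(Y)$.

The *core* consists of $Z$ and the layers. It has $q=|Z|+(h-1)(|A|+2)$ nodes. For $U\subseteq V(Y)$, let $\Gamma_U$ be the subgraph induced by the core and $U$.

**Lemma 3.** *(a) The graph $\Gamma_U$ has diameter at most $h+1$. The ball of a core node is $\Gamma_U$, and the ball of $u\in U$ is $\Gamma_{U\setminus N_Y(u)}$. (b) For every $Z$, we have $\Gamma(Y_0,Z)\equiv_k\Gamma(Y_1,Z)$.*

*Proof.* (a) Two layer nodes are within distance $h-1$. Every other node has a neighbor in a layer, so it is within distance $h$ of all layer nodes. In particular, the diameter is at most $h+1$.

The nodes of $Z\cup A$ share the neighbor $(\alpha,1)$, and those of $A'$ share $(\beta,h-1)$. A node of $Z$ reaches a node of $A'$ in $h$ steps through the nodes $(\beta,j)$.

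It remains to consider $a\in A$ and $b\in A'$. Give level $0$ to $Z\cup A$, level $j$ to layer $j$, and level $h$ to $A'$. Each edge changes the level by at most one. So a path of length at most $h$ from $a$ to $b$ has the form $a,(i,1),\dots,(i,h-1),b$. It exists exactly when $i=a$ and $ab\notin E(Y)$. Thus the pairs at distance greater than $h$ are precisely the edges of $Y[U]$.

(b) Say that a node $y$ of $Y$ *owns* itself and, if $y\in A$, the nodes $(y,j)$. The unowned nodes are common to both graphs, and their adjacency to an owned node depends only on its side or layer. Equality and adjacency of two owned nodes depend only on their sides or layers and on equality and adjacency of their owners in $Y$. Duplicator fixes the unowned nodes and follows Lemma 2(a) on the owners. ∎

For a function $\varphi$ on subsets of $V(Y)$, define
$$(L\varphi)(U)=q\,\varphi(U)+\sum_{u\in U}\varphi\big(U\setminus N_Y(u)\big).$$
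Let $p$ be any additive parameter and $f=p\circ T_h^{-1}$. Lemma 3(a) shows that
$$\varphi(U)=f(\Gamma_U)\quad\text{satisfies}\quad(L\varphi)(U)=p(\Gamma_U).\tag{2}$$

**Lemma 4.** *The map $L$ is injective. The solution of $L\varphi=1$ is $\varphi(U)=\Phi_q(Y[U])$, where*
$$\Phi_q(Y)=\sum_{s\ge0}(-1)^sw_s\,i_s(Y),\qquad w_s=\frac{s!}{q(q+1)\cdots(q+s)} .$$

*Proof.* In $(L\varphi)(U)$, the coefficient of $\varphi(U)$ is at least $q$, and all other terms involve proper subsets of $U$. This gives injectivity.

Count the pairs $(J,u)$ where $J\subseteq U$ is independent of size $s$ and $u\in U$ has no neighbor in $J$. Splitting according to whether $u\in J$ gives
$$\sum_{u\in U}i_s\big(Y[U\setminus N_Y(u)]\big)=s\,i_s(Y[U])+(s+1)\,i_{s+1}(Y[U]).$$
So for the proposed $\varphi$ and $s\ge1$, the coefficient of $i_s(Y[U])$ in $(L\varphi)(U)$ is $(-1)^s\big((q+s)w_s-sw_{s-1}\big)=0$. For $s=0$ it is $qw_0=1$. ∎

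The next lemma reduces every motif count to this constant right-hand side. Let $p=\sum\alpha_{F'}\mathrm{sub}(F',\cdot)$ be nontrivial, and choose $F$ with the most edges subject to $\alpha_F\ne0$. Fix $t\ge0$. For $E\subseteq E(F)$, let $Z_E$ be the graph $(V(F),E)$ with $t$ further isolated nodes. All the graphs $\Gamma(Y,Z_E)$ have the same core size $q$.

**Lemma 5.** *For $f=p\circ T_h^{-1}$ and every bipartite $Y$,*
$$\sum_{E\subseteq E(F)}(-1)^{e(F)-|E|}f\big(\Gamma(Y,Z_E)\big)=\alpha_F\,\Phi_q(Y).\tag{3}$$

*Proof.* Let $\varphi(U)$ be the same alternating sum with $\Gamma(Y,Z_E)_U$ in place of $\Gamma(Y,Z_E)$. By (2), $(L\varphi)(U)$ is the alternating sum of the values $p(\Gamma(Y,Z_E)_U)$.

By inclusion–exclusion, a copy of a pattern contributes to this sum only if it contains every edge of the copy of $F$ in $Z_{E(F)}$. The patterns in $p$ are connected and have at most $e(F)$ edges, so that copy of $F$ is the only contributor. Hence $L\varphi=\alpha_F$, and Lemma 4 applies. ∎

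**Part 1.** Take $t=0$. By Lemma 2(b), $\Phi_q(Y_0)\ne\Phi_q(Y_1)$. By (3), there is an $E$ such that $B_0=\Gamma(Y_0,Z_E)$ and $B_1=\Gamma(Y_1,Z_E)$ satisfy $f(B_0)\ne f(B_1)$. Clear denominators and write
$$N\,T_h^{-1}(B_0-B_1)=G-H,$$
where $N$ is a positive integer and $G,H$ are the positive and negative parts.

Then $T_hG-T_hH=N(B_0-B_1)$. So $G$ and $H$ have the same balls, except that $N$ copies of $B_0$ are replaced by $B_1$. Lemma 3(b) gives $G\approx_{h,k}H$, while
$$p(G)-p(H)=N\big(f(B_0)-f(B_1)\big)\ne0 .$$
By Lemma 1, every component has at most $|B_0|=|F|+O(hk)$ nodes. ∎

For Part 2 we use the strong product $X\boxtimes W$. Its nodes are pairs, and two distinct pairs are adjacent if they are equal or adjacent in each coordinate. It makes $\mathcal R$ a commutative ring. Let $\mathcal J_k$ be the span of the differences $X-X'$ of connected graphs with $X\equiv_kX'$. Then
$$G\approx_{h,k}H\iff T_h(G-H)\in\mathcal J_k .$$

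**Lemma 6.** *The map $T_h$ is a ring homomorphism, and $\mathcal J_k$ is an ideal.*

*Proof.* Distance in a strong product is the maximum of the coordinate distances, so the balls of a product are the products of the balls. If $X\equiv_kX'$, Duplicator wins on $X\boxtimes W$ and $X'\boxtimes W$ by using her strategy in the first coordinate and the identity in the second. ∎

**Part 2.** Let $\chi(G)$ count the maps $V(F)\to V(G)$ that send adjacent nodes to equal or adjacent nodes. Grouping the maps by their image subgraph shows that $\chi$ is a nontrivial motif count. It is also multiplicative under $\boxtimes$.

*Combining the heights.* For each $2\le h\le K$, Part 1 gives a difference of graphs $x_h$ with $T_hx_h\in\mathcal J_k$ and $\chi(x_h)\ne0$. Write $\pm\prod_hx_h=X-X'$ with $\chi(X)>\chi(X')$. For every $r\ge1$, the difference of strong powers $X^r-X'^r$ is a multiple of $X-X'$. So Lemma 6 gives
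$$T_h(X^r-X'^r)\in\mathcal J_k\qquad(2\le h\le K).\tag{4}$$

*Amplifying the gap.* By (4), $|X|=|X'|$. Hence $\chi(X)>\chi(X')\ge|X|$, and $X$ has an edge. Every map from $V(F)$ to the two ends of this edge is counted by $\chi(X)$. So any two nodes of $F$ have different images under at least one counted map.

A uniformly random map counted by $\chi(X^r)$ has $r$ independent coordinates. It is therefore injective with probability $1-o(1)$ as $r\to\infty$, and
$$\mathrm{sub}(F,X^r)=(1-o(1))\,\chi(X)^r/|\mathrm{Aut}(F)| .$$
Fix $r$ so large that
$$\mathrm{sub}(F,X^r)>\lambda\,3^{|F|}\chi(X')^r.\tag{5}$$

*Connecting the graphs.* Write $X^r=\sum_ia_iW_i$ and $X'^r=\sum_ib_iW_i$ over a common list of connected graphs, with $a_i,b_i\ge0$. Let $P_\ell$ be the path on $\ell$ nodes. We view $W_i\boxtimes P_\ell$ as a column of $\ell$ copies of $W_i$, called rows. To form $G$, take for each $i$ a column with $2K+Na_i$ rows, and join one new apex to all nodes in the first rows. Form $H$ in the same way from the $b_i$. Both graphs are connected.

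Let $2\le h\le K$. The balls of the apex and of the nodes in the first $h$ rows do not reach beyond row $2K$, so they agree in $G$ and $H$. In a column with $\ell$ rows, a node $(v,j)$ with $j>h$ has the ball $(W_i)_v^h\boxtimes P_{h+1+\min(h,\ell-j)}$. Adding a row to a column with $\ell\ge2h$ therefore adds $(T_hW_i)\boxtimes P_{2h+1}$ to the multiset of balls. By (4),
$$T_h(G-H)=N\,T_h(X^r-X'^r)\boxtimes P_{2h+1}\in\mathcal J_k .$$

Counting copies of $F$ within single rows gives $\mathrm{sub}(F,G)\ge N\,\mathrm{sub}(F,X^r)$. In $H$, the number of copies through the apex is bounded independently of $N$. Every other copy lies in a column, and
$$\mathrm{sub}(F,W_i\boxtimes P_\ell)\le\chi(W_i)\chi(P_\ell)\le3^{|F|}\ell\,\chi(W_i).$$
So $\mathrm{sub}(F,H)\le3^{|F|}N\chi(X')^r+O(1)$ as $N\to\infty$. By (5), every sufficiently large $N$ works. ∎

## Appendix C. Proof of Theorem 3

Counting the independent sets of a bipartite graph is #P-complete [31]. We reduce this problem to computing $f$.

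By Lemma 1, $f=p\circ T_h^{-1}$ on $\mathcal B_h$. Explicitly, if $B$ has $z$ centers, then
$$f(B)=\frac1z\Big(p(B)-\sum_{v\text{ not a center}}f(B_v^h)\Big).\tag{6}$$
This recursion has depth at most $|B|$ and divides only by integers up to $|B|$. So the values of $f$ are rationals of polynomial bit length.

Let $Y$ be bipartite with $n$ nodes. By (3), a constant number of evaluations of $f$ gives $\Phi_q(Y)$. Taking $t=0,\dots,n$ gives it for $n+1$ distinct values of $q$. Now
$$q(q+1)\cdots(q+n)\,\Phi_q(Y)=\sum_{s=0}^n(-1)^ss!\,i_s(Y)\prod_{j=s+1}^n(q+j)$$
is a polynomial in $q$ of degree at most $n$, so we can interpolate it. The products on the right have distinct degrees. Solving a triangular system therefore gives every $i_s(Y)$ in polynomial time. ∎

## Appendix D. Proof of Theorem 4

We find a pair of graphs that is confused at exactly one given height, and then multiply such pairs. An integral domain ensures that no further height is lost.

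Consider the rational algebra with basis $[a,b]$, for positive integers $a,b$, and product $[a,b][a',b']=[aa',bb']$. It is a polynomial ring with two variables for each prime, so it is an integral domain. For connected $X$, put
$$\psi(X)=\big[\,|X|,\ |X|+2e(X)\,\big].$$
Both entries are multiplicative under $\boxtimes$. So $\psi$ extends to a ring homomorphism on $\mathcal R$, and it vanishes on $\mathcal J_k$.

**Lemma 7.** *For each $h\ge1$ there is $x_h\in\mathcal R$ with $T_hx_h\in\mathcal J_k$ and $\psi(T_jx_h)\ne0$ for all $j\ge1$ other than $h$.*

*Proof.* For $h=1$ take $x_1=5C_4-4C_5$. Then $T_1x_1=0$, and $T_jx_1=20(C_4-C_5)$ for $j\ge2$.

Let $h\ge2$. Let $\mathcal V$ be the space of all $x$ with $T_hx\in\mathcal J_k$ that involve only graphs of diameter at most $h+1$. By Lemma 3(a), the span of the graphs $\Gamma_U$ is invariant under $T_h$, and hence under $T_h^{-1}$. Together with Lemma 3(b), this gives
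$$T_h^{-1}\big(\Gamma(Y_0,Z)-\Gamma(Y_1,Z)\big)\in\mathcal V\quad\text{for every }Z.\tag{7}$$
In particular, Appendix B shows that $e$ is not identically zero on $\mathcal V$.

We claim the same for $e_j(G)=\sum_ve(G_v^j)$ whenever $2\le j<h$. Put $f=e_j\circ T_h^{-1}$. Let $Z$ be edgeless, and let $Z^+$ be obtained by adding one edge $zz'$. In $\Gamma_U$, this edge changes only the distance between $z$ and $z'$, from 2 to 1. So the node sets of the height-$j$ balls do not change. The nodes whose ball contains $z$ and $z'$ are those of $Z$, of layers $1,\dots,j$, and of $U\cap A$. By (2), the function $\delta(U)=f(\Gamma(Y,Z^+)_U)-f(\Gamma(Y,Z)_U)$ satisfies
$$(L\delta)(U)=q_1+|U\cap A|,\qquad q_1=|Z|+j(|A|+2).$$

Repeat the construction with the two sides exchanged. Choose the sizes of the two graphs $Z$ so that both cores have the same size $q$ and both graphs $Z$ have more than $q/2$ nodes. We obtain $\delta'$ with $(L\delta')(U)=q_2+|U\cap A'|$, where $q_1+q_2>q$. The constant function 1 satisfies $(L1)(U)=q+|U|$, so Lemma 4 gives
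$$\delta(V(Y))+\delta'(V(Y))=1+(q_1+q_2-q)\,\Phi_q(Y).$$
The right side differs for $Y_0$ and $Y_1$. So $e_j$ is nonzero on one of the four corresponding elements (7), which proves the claim.

A rational vector space is not a finite union of proper subspaces. We can thus choose $x_h\in\mathcal V$ on which none of $e,e_2,\dots,e_{h-1}$ vanishes. Suppose that $\psi(T_jx_h)=0$ for some $j\neq h$.

- If $2\le j<h$, then $e_j(x_h)=0$.
- If $j=1$, then the parameter $\sum_v|G_v^1|=|G|+2e(G)$ vanishes on $x_h$. So does $|G|$, because $T_hx_h\in\mathcal J_k$. Hence $e(x_h)=0$.
- If $j>h$, write $x_h=\sum_Wc_WW$. The diameter bound gives $T_jx_h=\sum_Wc_W|W|\,W$. So the coefficients $c_W$ sum to zero over the graphs with any given numbers of nodes and edges, and again $e(x_h)=0$.

Each case contradicts the choice of $x_h$. ∎

Now let $G-H$ be a positive multiple of $\prod_{h\in S}x_h$. For $j\in S$, Lemma 6 gives $G\approx_{j,k}H$. For $j\notin S$, the element $\psi(T_j(G-H))$ is a nonzero multiple of $\prod_{h\in S}\psi(T_jx_h)\ne0$. This says that the multisets of (node count, edge count) pairs of the balls differ. ∎

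## Appendix E. Proof of Theorem 5

Let $\approx^0$ be $\equiv_k$. Write $G\approx^{d+1}H$ if some bijection $\pi$ satisfies $G_v^h\approx^dH_{\pi(v)}^h$ for all $v$. For $d\geq1$, the relation $\approx^d$ is indistinguishability at order $d$. Each of these relations preserves the number of nodes. We make three observations.

1. *Higher orders refine lower ones.* Let $B,B'\in\mathcal B_h$ with $B\approx^1B'$. The ball of a center of $B$ is $B$. It is matched with a ball of $B'$ of the same size, which must be $B'$ itself. So $B\approx^0B'$. Hence $\approx^2$ implies $\approx^1$ on all graphs, and by induction $\approx^{d+1}$ implies $\approx^d$ for every $d\ge1$.

2. *If $X\equiv_{k+d}X'$, then $X\approx^dX'$.* We use induction on $d$, the case $d=0$ being trivial. Let $\pi$ be Duplicator's first bijection, and leave one pebble pair on $(v,\pi(v))$. Her later bijections preserve distances from $v$ and $\pi(v)$. Otherwise Spoiler could win by walking along the shorter path with two other pebbles. These bijections therefore restrict to the balls, and they win the game there with $k+d-1$ pebbles. By induction the two balls are $\approx^{d-1}$-equivalent.

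3. *Order $c+1$ counts edges when all balls have at most $c$ nodes.* Let $f=e\circ T_h^{-1}$. We show by induction on $j$ that $f(B)=f(B')$ whenever $B,B'\in\mathcal B_h$, $B\approx^jB'$ and $|B|\le j$. The case $j=0$ is vacuous. For $j\geq1$, observation 1 gives $e(B)=e(B')$. The bijection between balls preserves sizes, so it matches centers with centers. The remaining matched balls are $\approx^{j-1}$-equivalent and have at most $j-1$ nodes. Now (6) gives $f(B)=f(B')$. Finally, $e(G)=\sum_vf(G_v^h)$ by Theorem 1.

Let $d\ge1$, and apply Theorem 2(1) with dimension $k+d-1$. By observation 2, for every nontrivial motif count $p$ there are graphs $G\approx^dH$ with $p(G)\ne p(H)$ whose balls have $O(h(k+d))$ nodes. For $p=e$, this and observation 3 give the bound $\Theta(c)$.

It remains to prove strictness. The relation $\approx^{d+1}$ is defined from $\approx^d$ alone. If the two coincided, every higher order would coincide with them. But we have just found graphs $G\approx^dH$ with different numbers of edges, and by observation 3 some higher order separates them. ∎
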